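\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Tree trace reconstruction at every deletion rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In tree trace reconstruction, the binary labels of a known tree must be recovered from independent copies in which each node is deleted with probability $q=1-p$. For fixed $q$, Davies, R\'acz, and Rashtchian showed that $\exp(\cO(k\log_k n))$ traces suffice for a complete $k$-ary tree with $n$ nodes. Brailovskaya and R\'acz used subtraces to extend this bound to further topologies and to the All-Or-Nothing deletion model. We show that, in the Tree Edit Distance model and for every $p$, it suffices to use $(2/p)^{\cO(kh)}\log n$ traces, where $h$ is the smaller of the depth and $\log_k(k/p)$. We prove a matching lower bound whenever $h\geq C\log^2k$. All constants here are absolute. In particular, for fixed $k$, polynomially many traces suffice if and only if $p\geq\exp(-\cO(\sqrt{\log n}))$. We also show that, for fixed $q$ and depth at least a constant times $\log^2k$, the bound $\exp(\cO(k\log_kn))$ is optimal both in the All-Or-Nothing model and among all algorithms that use only subtraces.
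\end{abstract}

\section{Introduction}\label{sec:intro}

A trace of a binary string is what remains after each bit is deleted independently with probability~$q$. The trace reconstruction problem~\cite{Lev,BKKM} asks how many traces are needed to recover an arbitrary string of length $n$. Throughout, $p:=1-q$ is the retention probability and $0<q<1$.

For fixed $q$, De, O'Donnell, and Servedio~\cite{DOS} and Nazarov and Peres~\cite{NP} proved an upper bound of $\exp(\cO(n^{1/3}))$, which Chase~\cite{Chase} lowered to $\exp(\widetilde{\cO}(n^{1/5}))$. In 2026, Burudgunte, Valiant, and Wang~\cite{BVW} obtained the quasipolynomial bound $\exp(p^{-7/3}(\log n)^{\cO(1)})$. Later preprints give an upper bound of $\exp((\log n)^{3+o(1)})$~\cite{OAIub} and a lower bound of $n^{\Omega(\log\log n)}$~\cite{OAIlb}, again for fixed $q$.

Our subject is the extension of the problem to trees, due to Davies, R\'acz, and Rashtchian~\cite{DRR}. Here $X$ is a rooted ordered tree of known shape, and each of its $n$ non-root nodes carries an unknown bit. An algorithm knows $q$, receives independent traces, and must output all the labels, whatever they are. We study two channels, neither of which affects the root.

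\begin{itemize}
\item \textbf{Tree Edit Distance (TED) deletion model}~\cite{DRR}\textbf{:} Nodes are deleted independently with probability $q$. A deleted node is replaced, in its parent's list of children, by its own list of children.
\item \textbf{All-Or-Nothing (AON) deletion model}~\cite{BR}\textbf{:} Nodes are marked independently with probability $q$. Marked nodes are removed together with all of their descendants.
\end{itemize}

For complete $k$-ary trees in the TED model with fixed $q$, two bounds are proved in~\cite{DRR}. One is $\exp(\cO(k\log_kn))$. The other applies when $k$ is at least a constant times $\log^2n$, and is $\exp(\cO(\log_kn))$ times the number of traces needed to recover a $k$-bit string with error probability $n^{-2}$. Maranzatto~\cite{Mar} observed that every bound for $n$-bit strings also holds for trees, since one may read the labels in preorder.

Brailovskaya and R\'acz~\cite{BR} generalized the first bound of~\cite{DRR}. Their tool in the TED model is the \emph{subtrace}, the union of those root-to-leaf paths of a trace that have the full depth of $X$. Call $X$ \emph{leveled} if all of its leaves are on the same level, and \emph{level-regular} if any two nodes on the same level have equally many children. Write $d$ for the depth of $X$, and $k_{\min}$ and $k_{\max}$ for the least and greatest number of children of a non-leaf node.

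\begin{theorem}[{\cite[Theorems 2--4]{BR}}]\label{thm:old}
Let $r$ be a positive integer with $q<r/(r+1)$. In the TED model, a level-regular tree with $k_{\min}>r$ can be reconstructed with probability $1-o(1)$ from $\exp(Ck_{\max}\log_{k_{\min}}n)$ traces, where $C=C(r,q)$. In the AON model, $\exp(Ck_{\max}d)$ traces suffice for any tree, where $C=C(q)$.
\end{theorem}

These tree bounds treat $q$ as a constant, and they leave open whether the exponent has the right order. Our first result removes the condition on $q$, lets $q$ depend on $n$ arbitrarily, and replaces the $n$ in the exponent by $k_{\max}/p$. For a leveled tree with $k_{\min}\geq2$, define the \emph{effective depth}
\[
h:=\min\left\{d,\ \log_{k_{\min}}(k_{\max}/p)\right\}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds in the TED model for every $q\in(0,1)$. A level-regular tree with $k_{\min}\geq2$ can be reconstructed with probability at least $1-1/n$ from
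\[
(2/p)^{Ck_{\max}h}\log n
\]
traces. For an arbitrary leveled tree with $k_{\min}\geq2$, the same holds with an additional factor of $(k_{\max}/k_{\min})^{Ck_{\max}h^2}$.
\end{theorem}

Since $h\leq d\leq\log_{k_{\min}}n$ and $\log n\leq e^{k_{\max}d}$, this contains the TED bound of Theorem~\ref{thm:old}. For leveled trees of bounded degree it gives $\exp(\cO(\log^2(2/p)))\log n$ traces. In particular it answers, for $k_{\min}\geq2$, the question about leveled trees raised at the end of~\cite{BR}. When $q$ is fixed and $k_{\max}$ is large, the proof can also be combined with~\cite{BVW}; see Remark~\ref{rem:strings}.

Our second result shows that the exponent in Theorem~\ref{thm:upper} has the right order in the degree, the depth, and the deletion rate simultaneously.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds in the TED model. If $k\geq2$ and $h\geq C\log^2k$, then reconstructing a complete $k$-ary tree with probability $2/3$ requires at least $(2/p)^{ckh}\log n$ traces.
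\end{theorem}

For example, fix $k$ and let $p\to0$ as $n\to\infty$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the sample complexity of the complete $k$-ary tree is
\[
\exp\Big(\Theta\big(\log(1/p)\cdot\min\{\log n,\log(1/p)\}\big)\Big)\log n .
\]
This is polynomial in $n$ exactly when $p\geq\exp(-\cO(\sqrt{\log n}))$. It is also superpolynomial in $1/p$, whereas a $k$-bit string is seen intact within $\cO(p^{-k})$ traces.

Finally, we show that the AON bound of Theorem~\ref{thm:old} is optimal, and that subtraces alone cannot give Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:aon}
For every $q\in(0,1)$ there are constants $c,C>0$ such that the following holds. If $k\geq2$ and $d\geq C\log^2k$, then reconstructing a complete $k$-ary tree of depth $d$ with probability $2/3$ requires at least $\exp(ckd)$ traces in the AON model. The same bound holds in the TED model for every algorithm that uses only subtraces.
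\end{theorem}

With $d=\lceil C\log^2k\rceil$, this lower bound is $\exp(\exp(\Omega(\log^{1/3}n)))$. Thus the AON model, unlike strings and the TED model, admits no quasipolynomial bound even on complete trees. Theorems~\ref{thm:lower} and~\ref{thm:aon} need some condition on the depth, because for $d=1$ both models are the string channel.

The upper bound has two ingredients. We first locate the root of a small subtree in the trace without requiring any of its ancestors to survive, and we then estimate the labels below it without bias. Alignment in stages is familiar from average-case string reconstruction~\cite{HPPZ}. The use of full-length paths comes from~\cite{DRR,BR}, and~\cite{DRR} counts the nodes to the left of such a path when $k$ is large. We replace their rounding of these counts by interpolation.

The lower bounds repeatedly substitute two nearly indistinguishable trees into two templates with equal low-order moments. Iterated substitution into templates found by counting was used by Dud\'ik and Schulman~\cite{DS} for the $k$-deck problem on strings. We analyze each substitution through a mean-based generating function of the kind used in~\cite{DOS,NP,BR}. The new point is that, on trees, each substitution squares all other contributions, so the mean-based obstruction ends up applying to every algorithm.

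Section~\ref{sec:prelims} fixes notation. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, and Theorems~\ref{thm:lower} and~\ref{thm:aon} in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelims}

\textbf{Basic tree terminology.}
The \emph{level} of a node is its distance from the root, and its \emph{height} is its greatest distance to a leaf below it. The subtree $X_v$ consists of $v$ and its descendants, and $s(v)$ is its number of nodes. If $v$ survives in a trace $Y$, then $Y_v$ is its subtree there. The label of $v$ is $b(v)$. A \emph{complete $k$-ary tree} is a leveled tree with $k_{\min}=k_{\max}=k$. In a leveled tree, a node of height $j$ has between $k_{\min}^j$ and $k_{\max}^j$ leaves below it. The subtree sizes of two such nodes differ by a factor of at most $(k_{\max}/k_{\min})^j$, and they are equal if the tree is level-regular.

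\textbf{Preorder intervals.}
We identify the nodes of $X$ with $0,1,\ldots,n$ in preorder, so that $X_v$ is the integer interval $(v-1,v+s(v)-1]$. A TED trace $Y$ preserves both the preorder and the ancestor relation among surviving nodes. We number its nodes in preorder too, starting from $0$. Let $S(x)$ be the number of survivors among $1,\ldots,x$. For a non-root node $v$, the survivors of $X_v$ occupy the interval
\[
J_v:=\big(S(v-1),\,S(v+s(v)-1)\big]
\]
of $Y$, whether or not $v$ survives. Any two of the intervals $J_v$ are nested or disjoint. An algorithm sees $J_v$ for each surviving $v$, but is not told which node of $X$ it belongs to.

We often use Hoeffding's inequality in the form $\p(|\Bin(L,p)-pL|\geq t)\leq2\exp(-2t^2/L)$.

\section{Reconstructing leveled trees in the TED model}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Throughout, $X$ is leveled, $k_{\min}\geq2$, and $k:=k_{\max}$. Call an integer $m$ \emph{admissible} if $m\geq1000k/p$. We first estimate the position of a leaf in a trace, then use three such estimates to identify a node exactly, and finally recover the labels below that node.

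\subsection{Estimating the position of a leaf}

Near every leaf there are many subtrees of roughly any prescribed size. Their roots will serve as landmarks.

\begin{lemma}\label{lem:landmarks}
Let $m$ be admissible with $m^{11}<n$, and let $u$ be a leaf. There are $m^2$ distinct non-root nodes $w$ with $m^7\leq s(w)\leq m^9$ and $|w-1-u|\leq m^{11}$.
\end{lemma}

\begin{proof}
Let $z$ be the lowest ancestor of $u$ with $s(z)>m^{11}$, and let $H$ be its height. One child of $z$ has subtree size at most $m^{11}$, so $2^{H-1}\leq m^{11}$ and hence $H\leq m$. Choose an interval of $m^{11}$ proper descendants of $z$ that contains $u$, and cut it into $m^2$ blocks of length $m^9$. It suffices to show that each block contains a whole subtree with at least $m^7$ nodes.

Call a node of a block \emph{unfinished} if its subtree is not contained in the block. The subtree of such a node contains the last node of the block, so there are at most $H$ unfinished nodes. The other nodes are partitioned into maximal subtrees contained in the block. The parent of the root of such a subtree is either unfinished, or is a proper ancestor in $X_z$ of the first node of the block. There are thus at most $2H$ possible parents and at most $2kH$ maximal subtrees. One of these has at least $(m^9-H)/(2kH)\geq m^7$ nodes.
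\end{proof}

\begin{lemma}\label{lem:position}
For every leaf $u$ and admissible $m$, there is a function $\widehat S_m$ of the trace such that
\[
\p\big(|\widehat S_m-S(u)|>3m^6\big)\leq2e^{-m}.
\]
\end{lemma}

\begin{proof}
If $m^{11}\geq n$, take $\widehat S_m:=pu$ and apply Hoeffding's inequality. Otherwise we may assume, by downward induction, that $\widehat S_{2m}$ has been constructed. Fix landmarks as in Lemma~\ref{lem:landmarks}, and put $o_w:=p(w-1-u)$. Say that an interval $(a,a']$ \emph{matches} the landmark $w$ if
\[
|a-o_w-\widehat S_{2m}|\leq193m^6\qquad\text{and}\qquad|a'-a-ps(w)|\leq m^6 .
\]
If the interval $(a,a']$ of some non-root node of $Y$ matches some landmark $w$, take the first such pair and set $\widehat S_m:=a-o_w$. Otherwise set $\widehat S_m:=0$.

Consider the following three events.
\begin{enumerate}
\item[(i)] $|\widehat S_{2m}-S(u)|\leq3(2m)^6=192m^6$.
\item[(ii)] Every landmark $w$ satisfies $|S(w-1)-S(u)-o_w|\leq m^6$ and $\big||J_w|-ps(w)\big|\leq m^6$.
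\item[(iii)] Some landmark survives.
\end{enumerate}
By induction and Hoeffding's inequality, the probability that one of them fails is at most
\[
2e^{-2m}+4m^2e^{-2m}+e^{-pm^2}\leq2e^{-m}.
\]

Suppose that all three hold. By (i) and (ii), $J_w$ matches $w$ for every landmark $w$, surviving or not. By (iii), the procedure therefore finds a pair, say $(a,a']$ and $w$. Both $(a,a']$ and $J_w$ match $w$. Hence their left endpoints differ by at most $386m^6$, while their lengths are at least $pm^7-m^6\geq999m^6$. So they intersect, and are therefore nested. Their lengths differ by at most $2m^6$, so by nestedness $|a-S(w-1)|\leq2m^6$. Together with (ii), this gives $|a-o_w-S(u)|\leq3m^6$.
\end{proof}

\subsection{Locating a node in a trace}

\begin{lemma}\label{lem:locate}
Let $m$ be admissible, and let $v$ be a non-root node of height $j$, where $k_{\min}^{j-1}\geq3m^7$. There is a rule that, given $Y$, returns either a non-root node of $Y$ or nothing, with the following property. With probability at least $1-9e^{-m}$, it returns $v$ if $v$ survives and returns nothing if $v$ is deleted.
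\end{lemma}

\begin{proof}
Let $w$ be a non-root node of height at least $j-1$. Then $X_w$ has at least $3m^7$ leaves, so a median leaf $u$ of $X_w$ satisfies $(u-m^7,u+m^7]\subseteq X_w$. By Hoeffding's inequality, with probability at least $1-e^{-m}$ both halves of this interval contain at least $4m^6$ survivors. In that case $J_w$ contains every integer within $3m^6$ of $S(u)$. Let $y_w:=\lceil\widehat S_m\rceil$, where $\widehat S_m$ is given by Lemma~\ref{lem:position} for the leaf $u$. Then $y_w\in J_w$ with probability at least $1-3e^{-m}$.

Apply this to two distinct children $w_1,w_2$ of $v$ and to a sibling $w_3$ of $v$. If the three numbers $y_{w_i}$ are nodes of $Y$, and some node of $Y$ has $y_{w_1}$ and $y_{w_2}$ but not $y_{w_3}$ in its subtree, return the first such node. Otherwise return nothing. If $y_{w_i}\in J_{w_i}$ for $i=1,2,3$, then these three nodes come from $X_{w_1}$, $X_{w_2}$, and $X_{w_3}$. The only node of $X$ whose subtree contains the first two but not the third is $v$, so the rule is correct.
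\end{proof}

\subsection{Estimating the labels of a small subtree}

The position of a node among its siblings is determined by the total size of the sibling subtrees to its left. A trace reveals only a binomial sample of this size. The next lemma turns the sample into an unbiased indicator of the position.

\begin{lemma}\label{lem:interp}
Let $r\geq1$, and let $0=L_0<L_1<\cdots<L_r$ be integers whose consecutive differences lie in $[\sigma,\beta\sigma]$, where $\sigma,\beta\geq1$. For each $i_0\in\{0,\ldots,r\}$ there is a function $g$ on the nonnegative integers with $|g|\leq(30\beta/p)^r$ and
\[
\E\big[g(\Bin(L_i,p))\big]=\mathbf 1\{i=i_0\}\qquad\text{for } 0\leq i\leq r.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon:=p/(r\beta\sigma)$ and $\xi_i:=e^{-\varepsilon L_i}$. Since $\varepsilon L_r\leq1$, we have $|\xi_i-\xi_{i_0}|\geq p|i-i_0|/(er\beta)$. Write
\[
\prod_{i\neq i_0}\frac{\xi-\xi_i}{\xi_{i_0}-\xi_i}=\sum_{t=0}^ra_t\xi^t .
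\]
Using $i_0!(r-i_0)!\geq r!/2^r\geq(r/(2e))^r$, we obtain
\[
\sum_{t=0}^r|a_t|\leq\frac{2^r(er\beta/p)^r}{i_0!(r-i_0)!}\leq(4e^2\beta/p)^r\leq(30\beta/p)^r .
\]
For $0\leq t\leq r$ we have $1\geq e^{-\varepsilon t}\geq e^{-p}>q$, so $e^{-\varepsilon t}=q+pz_t$ for some $z_t\in(0,1]$. Define $g(N):=\sum_ta_tz_t^N$. Then $g$ obeys the stated bound, and
\[
\E\big[g(\Bin(L_i,p))\big]=\sum_ta_t(q+pz_t)^{L_i}=\sum_ta_t\xi_i^t=\mathbf 1\{i=i_0\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Let $v$ have height $j\geq1$, and suppose that the subtree sizes of any two siblings in $X_v$ differ by a factor of at most $\beta$. For every proper descendant $x$ of $v$, there is a function $\Phi$ on labeled ordered trees, not depending on the labels of $X$, such that
\[
|\Phi|\leq(60\beta/p)^{kj}\qquad\text{and}\qquad\E[\Phi(Y_v)\mid v\text{ survives}]=b(x).
\]
\end{lemma}

\begin{proof}
Fix a path $v=u_0,u_1,\ldots,u_j$ down to a leaf, with $x=u_\ell$. For $1\leq t\leq j$, obtain $g_t$ from Lemma~\ref{lem:interp} as follows: $L_i$ is the total subtree size of the first $i$ children of $u_{t-1}$, and $i_0$ is the number of left siblings of $u_t$. Given a labeled tree, set
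\[
\Phi:=p^{-j}\sum_{y_0,\ldots,y_j}b(y_\ell)\prod_{t=1}^jg_t(N_t).
\]
The sum is over all descending paths of length $j$ from the root $y_0$ of the given tree, and $N_t$ is the number of its nodes strictly between $y_{t-1}$ and $y_t$ in preorder. If there are more than $k^j$ such paths, set $\Phi:=0$ instead. Then $|\Phi|\leq(k/p)^j(30\beta/p)^{(k-1)j}\leq(60\beta/p)^{kj}$.

In $Y_v$, these paths are exactly the paths from $v$ to a leaf of $X_v$ that survive entirely, so there are at most $k^j$ of them. Fix a path $y_0,\ldots,y_j$ of $X_v$. Given that $v$ survives, the path survives with probability $p^j$. The variable $N_t$ then counts the survivors in the subtrees of the left siblings of $y_t$. These sets of nodes are disjoint from each other and from the path, so the $N_t$ are independent binomials. If the path first departs from $u_0,\ldots,u_j$ at step $t$, then $\E[g_t(N_t)]=0$, and the path contributes $0$ to the expectation. The path $u_0,\ldots,u_j$ contributes $b(x)$.
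\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K:=k/p\geq2$ and $m:=\lceil K^\alpha\rceil$, where $\alpha\geq11$ is an absolute constant chosen below. Then $m$ is admissible. Let $h_0$ be the least integer with $k_{\min}^{h_0-1}\geq3m^7$. Since $3m^7\leq K^{7\alpha+9}$ and $\log_{k_{\min}}K\geq1$, we have $h_0\leq8\alpha\log_{k_{\min}}K$. Hence
\[
j:=\min\{d,h_0\}\leq8\alpha h .
\]
Put $\beta:=1$ if $X$ is level-regular and $\beta:=(k/k_{\min})^j$ otherwise, and let $\Lambda:=p^{-1}(60\beta/p)^{kj}$. Then $\log\Lambda=\cO(\alpha^2K\log^3K)$, while $m\geq2^{\alpha-4}K^4$. We can therefore fix $\alpha$ so that $72\Lambda\leq e^m$ for all $k$ and $p$.

For each non-root node $x$, define a function $\Psi_x$ of the trace as follows.
\begin{itemize}
\item If $d\leq h_0$, apply Lemma~\ref{lem:local} with $v$ the root, and let $\Psi_x:=\Phi(Y)$.
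\item If $d>h_0$ and $x$ has height less than $h_0$, let $v$ be its ancestor of height $h_0$, and take $\Phi$ from Lemma~\ref{lem:local}. Let $\Psi_x:=p^{-1}\Phi(Y_y)$ if the rule of Lemma~\ref{lem:locate} for $v$ returns a node $y$, and $\Psi_x:=0$ otherwise.
\item If $x$ has height at least $h_0$, let $\Psi_x:=p^{-1}b(y)$ if the rule for $x$ returns a node $y$, and $\Psi_x:=0$ otherwise.
\end{itemize}
In each case $|\Psi_x|\leq\Lambda$, and $\Psi_x$ would have mean $b(x)$ if the rule never erred. Thus
\[
|\E[\Psi_x]-b(x)|\leq2\Lambda\cdot9e^{-m}\leq1/4 .
\]
We average $\Psi_x$ over $T$ traces and round to the nearer of $0$ and $1$. By Hoeffding's inequality, the result differs from $b(x)$ with probability at most $2\exp(-T/(32\Lambda^2))$. With $T=\lceil96\Lambda^2\log n\rceil$, a union bound shows that all labels are correct with probability at least $1-1/n$. Substituting the two values of $\beta$ and using $j\leq8\alpha h$ gives the two bounds.
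\end{proof}

\begin{remark}\label{rem:strings}
For fixed $q$, a string algorithm can replace Lemma~\ref{lem:local}. The main theorem of~\cite{BVW} states that, for an absolute constant $c_0$, a string of length $s>1$ can be recovered with probability $2/3$ from $\tau=\lceil\exp(p^{-7/3}(\log_2s)^{c_0})\rceil$ traces. The labels strictly below a node $v$ of height $j$, read in preorder, form a string with $\log s=\cO(\alpha\log^2K)$. When $v$ survives, $Y_v$ gives a trace of this string. In a batch of $\lceil100\tau/p\rceil$ traces, $v$ survives at least $\tau$ times with probability at least $0.98$. If $\alpha$ is large enough, then $v$ is located correctly in the whole batch with probability at least $0.99$. Each batch thus gives the right string with probability above $0.6$, and we take a majority over $\cO(\log n)$ batches. Nodes of height at least $h_0$ need only $\cO(p^{-2}\log n)$ traces, as $|\Psi_x|\leq1/p$ for them. So $\exp(\cO(\log^{2c_0}k_{\max}))\log n$ traces suffice for every leveled tree with $k_{\min}\geq2$.
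\end{remark}

\section{Lower bounds for complete \texorpdfstring{$k$}{k}-ary trees}\label{sec:lower}

We prove Theorems~\ref{thm:lower} and~\ref{thm:aon} with one construction. The trees that we build will be used as subtrees of $X$, so their roots carry labels and may be deleted or marked. In either model, such a tree $A$ leaves a labeled ordered forest, possibly empty, whose law we denote by $\mu_A$. Let
\[
\delta(A,B):=\|\mu_A-\mu_B\|_1 .
\]
If a tree contains some disjoint subtrees, then its trace is a function of the forests that these subtrees leave on their own and of the independent coins of the remaining nodes. We write $[k]:=\{0,\ldots,k-1\}$.

\subsection{Substituting into a template}

Let $A$ and $B$ be labeled complete $k$-ary trees of the same depth. A \emph{template} is a binary array $x$ indexed by $[k]^D$; let $N:=k^D$. The tree $W_x=W_x(A,B)$ is obtained from the complete $k$-ary tree of depth $D$ with all labels $0$. We replace the leaf with address $i=(i_1,\ldots,i_D)$ by a copy of $A$ if $x_i=0$, and by a copy of $B$ if $x_i=1$.

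Let $\pi_t$ be the probability that a subtree of $W_x$ rooted on level $t$, taken on its own, leaves a nonempty forest. For two templates $x$ and $y$, define a polynomial in $z_1,z_1',\ldots,z_D,z_D'$ by
\[
P:=\sum_{i\in[k]^D}(x_i-y_i)\prod_{t=1}^Du_t^{i_t}v_t^{k-1-i_t},\qquad u_t:=1-\pi_t+\pi_tz_t,\quad v_t:=1-\pi_t+\pi_tz_t'.
\]
Let $\|P\|$ be the maximum of $|P|$ on the torus where all $|z_t|=|z_t'|=1$.

\begin{lemma}\label{lem:step}
In either model, if $\delta:=\delta(A,B)\leq1/N$, then
\[
\delta(W_x,W_y)\leq N\|P\|\,\delta+2N^2\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\mu_B-\mu_A$. The law $\mu_{W_x}$ is the image of $\bigotimes_i(\mu_A+x_i\Delta)$ under a Markov kernel that does not depend on $x$. Markov kernels do not increase the $\ell^1$ norm. Expand the product. The term with no factor $\Delta$ is the same for $x$ and $y$. For each template, the terms with at least two factors $\Delta$ have total norm at most $(1+\delta)^N-1-N\delta\leq N^2\delta^2$. It remains to bound $\sum_i(x_i-y_i)M_i$, where $M_i$ is the image of the product with $\Delta$ at address $i$ and $\mu_A$ elsewhere.

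In this product, every subtree that hangs off the path to $i$ and is rooted on level $t$ is a copy of one labeled tree $V_t$, which does not depend on $i$. There are $i_t$ copies on the left and $k-1-i_t$ on the right. Let $a_t$ and $a_t'$ count those copies, on the left and on the right, that leave a nonempty forest. These $2D$ counts are independent, with laws $\Bin(i_t,\pi_t)$ and $\Bin(k-1-i_t,\pi_t)$. Denote their joint law by $Q_i(a,a')$.

Given the counts, the trace is assembled from the coins of the path nodes on levels $0,\ldots,D-1$, the forest at address $i$, and, for each $t$, a list of $a_t+a_t'$ independent samples of $\mu_{V_t}$ conditioned to be nonempty. The assembly does not involve $i$, since empty forests are invisible. Therefore
\[
M_i=\sum_{a,a'}Q_i(a,a')\,G_{a,a'},
\]
where $G_{a,a'}$ does not depend on $i$ and is the image of $\Delta$ under a Markov kernel. Consequently
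\[
\Big\|\sum_i(x_i-y_i)M_i\Big\|_1\leq\delta\sum_{a,a'}\Big|\sum_i(x_i-y_i)Q_i(a,a')\Big| .
\]
The inner sums are the coefficients of $P$, and there are at most $N^2$ of them. By Cauchy--Schwarz and Parseval, their absolute values sum to at most $N\|P\|$.
\end{proof}

\subsection{Bounding the modulus of the generating function}

We find the templates by the classical pigeonhole argument for the Prouhet--Tarry--Escott problem. In logarithmically many dimensions, it matches all moments up to a constant fraction of the largest possible degree.

\begin{lemma}\label{lem:moments}
For every integer $w\geq2$, there are an integer $1\leq D\leq4\log_2w$ and distinct binary arrays $x,y$ indexed by $[w]^D$ such that $\sum_i(x_i-y_i)f(i)=0$ for every polynomial $f$ of total degree less than $\rho:=\lceil wD/20\rceil$.
\end{lemma}

\begin{proof}
If $w\leq20$, take $D=1$ and two distinct unit vectors; here $\rho=1$. Otherwise take $D:=\lceil3\log_2w\rceil$. The number of monomials of degree less than $\rho$ is
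\[
\binom{\rho-1+D}{D}\leq\big(e(w/20+1)\big)^D\leq(w/2)^D\leq w^{D-3}.
\]
For each such monomial $f$, the sum $\sum_ix_if(i)$ is an integer in $[0,w^{D+\rho-1}]$, so it takes at most $w^{wD}$ values. The base-$2$ logarithm of the number of possible lists of these sums is thus at most $w^{D-2}D\log_2w<w^D$. As there are $2^{w^D}$ arrays, two of them have the same list.
\end{proof}

From now on, fix integers $w\geq2$ and $\ell\geq0$ with $2\ell+w\leq k$. Our templates are the arrays of Lemma~\ref{lem:moments}, translated by $(\ell,\ldots,\ell)$ and extended by zeros to $[k]^D$.

\begin{lemma}\label{lem:modulus}
Let $\lambda\geq1$ and $\varphi(u):=|u|^\ell\exp(\lambda w|1-u|)$. At every point of the torus,
\[
|P|\leq w^D\lambda^{-wD/20}\prod_{t=1}^D\varphi(u_t)\varphi(v_t).
\]
\end{lemma}

\begin{proof}
Let $(c_a)_{a\in[w]^D}$ be the difference of the two arrays before translation, and define
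\[
F(\zeta):=\sum_{a\in[w]^D}c_a\prod_{t=1}^D\big(v_t+\zeta(u_t-v_t)\big)^{a_t}v_t^{w-1-a_t}.
\]
Then $P=F(1)\prod_tu_t^\ell v_t^{k-\ell-w}$. Since $|v_t|\leq1$ and $k-\ell-w\geq\ell$, it follows that $|P|\leq|F(1)|\prod_t|u_tv_t|^\ell$.

The coefficient of $\zeta^r$ in $F$ is a linear combination of the sums $\sum_ac_a\prod_t\binom{a_t}{r_t}$ with $r_1+\cdots+r_D=r$. These vanish for $r<\rho$, so $F(\zeta)/\zeta^\rho$ is a polynomial. By the maximum modulus principle,
\[
|F(1)|\leq\lambda^{-\rho}\max_{|\zeta|=\lambda}|F(\zeta)|\leq\lambda^{-\rho}w^D\prod_{t=1}^D(1+\lambda|u_t-v_t|)^w .
\]
The claim follows from $\rho\geq wD/20$ and $1+\lambda|u_t-v_t|\leq\exp(\lambda|1-u_t|+\lambda|1-v_t|)$.
\end{proof}

\subsection{Iterating the substitution}

When Lemma~\ref{lem:step} is iterated, the distance is at first roughly squared at each step. After $\cO(\log k)$ steps the quadratic term no longer matters, and each further step gains the factor given by the linear term.

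\begin{lemma}\label{lem:iterate}
There is an absolute constant $C_1$ such that the following holds in either model. Let $0<\theta<1$ and $0<\kappa\leq k$, and let $H\geq C_1\log^2k$ be an integer. Suppose that
\begin{enumerate}
\item[(a)] two distinct labeled complete $k$-ary trees $A_0,B_0$ of depth $H_0$ satisfy $4N^2\delta(A_0,B_0)\leq\theta$;
\item[(b)] $2N\|P\|\leq\theta^{\kappa D}$ for every substitution that produces trees of depth at most $H_0+H$.
\end{enumerate}
Then there are distinct labeled complete $k$-ary trees $A,B$ of equal depth, at most $H_0+H$, with $\delta(A,B)\leq\theta^{\kappa H/2}$.
\end{lemma}

\begin{proof}
For $0\leq r<R:=\lfloor H/D\rfloor$, let $A_{r+1}:=W_x(A_r,B_r)$ and $B_{r+1}:=W_y(A_r,B_r)$. These trees are distinct because $x\neq y$ and $A_r\neq B_r$. Put $\theta_r:=4N^2\delta(A_r,B_r)$. Whenever $\theta_r\leq1$, Lemma~\ref{lem:step} and (b) give
\[
\theta_{r+1}\leq\tfrac12\theta^{\kappa D}\theta_r+\tfrac12\theta_r^2 .
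\]
By induction, $\theta_r\leq\theta^{e_r}$, where $e_0:=1$ and $e_{r+1}:=\min\{e_r+\kappa D,2e_r\}$. This sequence doubles until it is at least $\kappa D$, which takes at most $r_0:=\lceil\log_2(kD)\rceil$ steps. After that it grows by $\kappa D$ per step. Hence $e_R\geq\kappa D(R-r_0)\geq\kappa(H-D(r_0+1))$. Since $D(r_0+1)=\cO(\log^2k)$, this is at least $\kappa H/2$ if $C_1$ is large enough. Take $A:=A_R$ and $B:=B_R$.
\end{proof}

\subsection{TED deletion model}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The definition of $h$ gives $p\leq k^{1-h}$. Taking $C$ large makes $h$ exceed any prescribed constant, and any prescribed multiple of $\log k$; we use this freely. We apply Lemma~\ref{lem:iterate} with
\[
w=k,\qquad\ell=0,\qquad\theta=p^{1/2},\qquad\kappa=k/50,\qquad H_0=0,\qquad H=\lfloor h/4\rfloor .
\]
For (a), take single nodes labeled $0$ and $1$. Then $4N^2\delta(A_0,B_0)=8k^{2D}p\leq p^{1/2}$, because $D\leq4\log_2k$.

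For (b), a complete $k$-ary tree of depth at most $H$ has at most $k^{H+1}\leq p^{-1/2}$ nodes. Hence $\pi_t\leq p^{1/2}$, and $|1-u_t|$ and $|1-v_t|$ are at most $2p^{1/2}$. With $\lambda=p^{-1/4}$, both $\varphi(u_t)$ and $\varphi(v_t)$ are at most $\exp(2kp^{1/4})\leq e$. Lemma~\ref{lem:modulus} yields
\[
2N\|P\|\leq(2e^2k^2)^Dp^{kD/80}\leq p^{kD/100}=\theta^{\kappa D}.
\]
We obtain distinct trees $A,B$ of equal depth, at most $H$, with $\delta(A,B)\leq\varepsilon:=p^{kH/200}\leq1/2$. In particular, there are probability measures $\mu,\mu_A',\mu_B'$ such that
\[
\mu_A=(1-\varepsilon)\mu+\varepsilon\mu_A',\qquad\mu_B=(1-\varepsilon)\mu+\varepsilon\mu_B'.
\]

The tree $X$ has $M\geq k^{d-H}\geq k^{3d/4}\geq\sqrt n$ disjoint subtrees with the shape of $A$. Label each of them as $A$ or $B$, independently and uniformly, and label all other nodes $0$. Generate $T$ traces using the mixtures above. Call a subtree \emph{hidden} if all $T$ of its forests were drawn from the component $\mu$. Subtrees are hidden independently, with probability $(1-\varepsilon)^T\geq e^{-2\varepsilon T}$. Given the traces and the set of hidden subtrees, the choices made in the hidden subtrees are still independent and uniform. Any algorithm therefore succeeds with probability at most
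\[
\E\big[2^{-\#\{\text{hidden subtrees}\}}\big]=\Big(1-\tfrac12(1-\varepsilon)^T\Big)^M\leq\exp\Big(-\tfrac12\sqrt n\,e^{-2\varepsilon T}\Big).
\]
If $T\leq(\log n)/(8\varepsilon)$, this is at most $\exp(-n^{1/4}/2)<2/3$. So more than $\frac18p^{-kH/200}\log n$ traces are needed. This is at least $(2/p)^{ckh}\log n$ for an absolute constant $c>0$.
\end{proof}

\subsection{AON deletion model and subtraces}

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
Constants in this proof may depend on $q$. If the trace laws of two distinct labelings are within total variation distance $\varepsilon$, then success with probability $2/3$ requires at least $1/(3\varepsilon)$ traces. Two labelings that differ in a single leaf have $\varepsilon\leq p^d$. This proves the AON bound for $k$ below any constant, so we may assume that $k$ is large in terms of $q$.

We apply Lemma~\ref{lem:iterate} with
\[
\ell=\lfloor k/3\rfloor,\qquad w=\lfloor q\ell/300\rfloor,\qquad\theta=1/e,\qquad\kappa=w/50 .
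\]
For (a), take two trees of depth $H_0:=\lceil\log(8eN^2)/\log(1/p)\rceil=\cO(\log^2k)$ that differ in a single leaf. Then $4N^2\delta(A_0,B_0)\leq8N^2p^{H_0}\leq1/e$.

For (b), note that $\pi_t=p$ in the AON model. If $u=q+pz$ with $|z|=1$, and $\tau:=|1-u|$, then
\[
|u|^2=1-pq|1-z|^2=1-(q/p)\tau^2\leq e^{-q\tau^2}.
\]
With $\lambda=e$ it follows that
\[
\varphi(u)\leq\exp\big(ew\tau-q\ell\tau^2/2\big)\leq\exp\Big(\frac{e^2w^2}{2q\ell}\Big)\leq e^{w/80}.
\]
By Lemma~\ref{lem:modulus}, for large $k$ we have
\[
2N\|P\|\leq(2k^2)^De^{-wD/20}e^{wD/40}\leq e^{-wD/50}=\theta^{\kappa D}.
\]
Let $H:=d-1-H_0$. If $C$ is large enough, then $H\geq d/2\geq C_1\log^2k$. We obtain distinct trees $A,B$ of equal depth, less than $d$, with $\delta(A,B)\leq e^{-wd/200}$. Label one subtree of $X$ as $A$ or as $B$, and label all other nodes $0$. The two trace laws are within total variation distance $e^{-wd/200}$. Since $w=\Omega(k)$, this proves the AON bound.

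Finally, couple the two models so that the nodes deleted in the TED model are those marked in the AON model. In both traces, the paths of length $d$ from the root are exactly the root-to-leaf paths of $X$ that avoid these nodes, in the same order. The TED subtrace is therefore a function of the AON trace, and the lower bound applies to it as well.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For complete $k$-ary trees of effective depth $h\geq C\log^2k$, the sample complexity in the TED model is $(2/p)^{\Theta(kh)}\log n$. For fixed $q$ and $d\geq C\log^2k$, it is $\exp(\Theta(kd))$ in the AON model and for subtraces. The difference comes from the descendants of deleted nodes. They remain in a TED trace, and they allow every sufficiently large subtree to be located.

Several questions remain. We have not found the constants in the exponents, even for binary trees. Our lower bounds do not cover shallow trees, where the problem includes string trace reconstruction, and it would be interesting to know the depth at which the cost first becomes exponential in $k$. We also do not know whether the extra factor in Theorem~\ref{thm:upper} is needed for trees that are not level-regular.

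\end{document}
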